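# How Far an Ensemble of Randomly Projected Linear Discriminants Can Outperform Regularized LDA

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features outnumber samples, linear discriminant analysis (LDA) can be repaired by a ridge penalty or by averaging discriminants over random projections. Niyazi et al. showed that the two repairs agree asymptotically, and concluded that the ensemble cannot beat properly tuned regularized LDA (RLDA). Their analysis keeps the projection dimension below the rank of the sample covariance. We show that this restriction cannot be removed. Beyond the rank, under the same assumptions on the data, the ensemble can have error arbitrarily close to $0$ while RLDA, with any penalty and intercept, has error arbitrarily close to $1/2$. We then find the largest possible advantage. Let $S$ and $s$ be the asymptotic Fisher ratios of the ensemble and of tuned RLDA, and let $c_0,c_1$ be the class proportions in the training set. For every admissible covariance and mean, either $S\le 3s$ or
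$$27\,c_0c_1\,S^2(S-s)\le 4s^2 .$$
Covariances with a single spike approach every point of this cubic boundary. We also give a closed-form consistent estimator for tuning the projection dimension beyond the rank.

## I. Introduction

Linear Discriminant Analysis (LDA) inverts a sample covariance matrix, and so breaks down when the dimension $p$ exceeds the sample size $n$. This is the usual situation for gene expression, spectroscopic and image data. The standard remedy, Regularized LDA (RLDA), adds a multiple of the identity before inverting. Durrant and Kabán [2], building on Marzetta, Tucci and Simon [3], proposed instead to train LDA on many random $d$-dimensional projections and to average the discriminants. This is the randomly projected LDA (RP-LDA) ensemble.

Niyazi et al. [1] analyzed the ensemble as $n$, $p$ and $d$ grow proportionally. They proved that it behaves like RLDA with a penalty determined by $d$. In their regime, therefore, it has no advantage in accuracy over tuned RLDA. Their sequel [4] treats finite ensembles and voting.

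Later results point the same way. LeJeune et al. [5] proved that a sketched inverse is equivalent to a ridge inverse, and Patil and LeJeune [6] showed that optimized sketched regression ensembles match optimized ridge regression. Dern, Cunningham and Pleiss [7] showed that an infinite ensemble of overparameterized random feature regressors is ridgeless kernel regression, whatever the width of its members.

One range is missing from this picture. If $d$ exceeds the rank of the sample covariance, each member can use the Moore–Penrose inverse, and the infinite ensemble exists from two above the rank onward [2]. This range is noted and set aside in [1]. It is also excluded from [5, Theorem 4.1(ii)], which needs either a nonzero penalty or a sketch below the rank. The regression result [7] suggests that nothing new happens there. We show that discriminant analysis behaves differently.

It is known that other classifiers can improve on RLDA. Examples include rules built for spiked covariances [8] and rules with negative penalties [9]. Treating the range and null space of the sample covariance separately is also an old idea [10], as is pseudoinverse LDA [11]. What is new here, to our knowledge, is that the random projection ensemble itself beats RLDA, together with a sharp bound on its advantage over all covariances and means.

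The contributions are the following.

- A deterministic equivalent of the ensemble's error beyond the rank (Theorem 1).
- Examples in which the ensemble beats every RLDA classifier, by a margin arbitrarily close to $1/2$ (Theorem 2 and Corollary 1).
- A matching converse, exact whenever the ensemble more than triples the Fisher ratio (Theorem 3), and an example showing that some proviso of this kind is needed (Theorem 4).
- A generalized consistent estimator (G-estimator) for tuning $d$ (Theorem 5).

Section II defines the classifiers, Section III states the main results, Section IV treats tuning, and Section V concludes. The longer proofs are in the appendices.

We write $A^+$ for the Moore–Penrose inverse, $\|\cdot\|$ for the Euclidean or spectral norm, and $\Phi$ for the standard Gaussian distribution function. The relation $a\simeq b$ means that $a-b\to0$ in probability.

## II. The RP-LDA Ensemble Classifier Beyond the Rank

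Class $j\in\{0,1\}$ has distribution $\mathcal N(\mu_j,\Sigma)$ on $\mathbb R^p$ and supplies $n_j$ independent training points, with $n=n_0+n_1<p$. Let $\hat\mu_j$ be the sample means, and put $\mu=\mu_1-\mu_0$ and $\hat\mu=\hat\mu_1-\hat\mu_0$. The pooled sample covariance $\hat\Sigma$ has rank $\rho=n-2$. The projector onto its null space is $P_0$.

A linear classifier with weight $w$ and intercept $w_0$ chooses class 1 when
$$w^T\Big(x-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)+w_0>0 .$$
On class $j$ this discriminant is Gaussian with some mean $m_j$ and variance $\sigma^2=w^T\Sigma w$, where $m_1-m_0=w^T\mu$. We give the classes equal weight at test time, so the error is
$$\varepsilon(w,w_0)=\tfrac12\Phi\Big(\frac{m_0}{\sigma}\Big)+\tfrac12\Phi\Big(-\frac{m_1}{\sigma}\Big)\ \ge\ \Phi\Big(-\tfrac12\sqrt{J(w)}\Big),\qquad J(w)=\frac{(w^T\mu)^2}{w^T\Sigma w}.\tag{1}$$
Equality holds when $m_1=-m_0\ge0$. Thus the Fisher ratio $J(w)$ governs the error at the best intercept.

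RLDA uses $w_\lambda=(\hat\Sigma+\lambda I)^{-1}\hat\mu$ with $\lambda>0$. The ensemble with $M$ members uses
$$w_{\rm ens}=\frac1M\sum_{i=1}^M R_i^T(R_i\hat\Sigma R_i^T)^+R_i\,\hat\mu ,$$
where the $R_i$ are independent $d\times p$ standard Gaussian matrices. For $d\le\rho-2$ this is the classifier of [1]. We study $d\ge\rho+2$.

## III. Asymptotic Performance Analysis

### A. The Infinite Ensemble

Define
$$\theta=\frac{\rho}{d-\rho-1},\qquad \hat t=\frac{\operatorname{tr}\hat\Sigma^+}{\rho},\qquad \hat D=\frac{(\operatorname{tr}\hat\Sigma^+)^2}{\rho\operatorname{tr}[(\hat\Sigma^+)^2]}.$$
The existence of the following expectation was observed in [2]. Its value is a short Wishart computation, for which we claim no novelty.

**Lemma 1.** *For $d\ge\rho+2$,*
$$K:=\mathbb E_R\big[R^T(R\hat\Sigma R^T)^+R\big]=\hat\Sigma^++\theta\,\hat t\,P_0 .$$

**Proof:** Write $\hat\Sigma=U\Lambda U^T$ with $\Lambda$ positive definite of order $\rho$, and complete $U$ to an orthogonal matrix $[U,U_0]$. Then $G=RU$ and $H=RU_0$ are independent standard Gaussian matrices, and $G$ has full column rank. With $T=G^+H$,
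$$R^T(R\hat\Sigma R^T)^+R=(U+U_0T^T)\Lambda^{-1}(U^T+TU_0^T).\tag{2}$$
Given $G$, the columns of $T$ are independent $\mathcal N(0,(G^TG)^{-1})$ vectors, and $\mathbb E(G^TG)^{-1}=I/(d-\rho-1)$. Hence $\mathbb ET=0$ and $\mathbb E[T^T\Lambda^{-1}T]=\theta\hat tI$. ∎

Since $\lambda(\hat\Sigma+\lambda I)^{-1}=P_0+\lambda\hat\Sigma^++O(\lambda^2)$, the ensemble beyond the rank follows, up to scale, the tangent line to the RLDA path at $\lambda=0$. RLDA always gives the null space the largest weight. On the tangent line the null space can receive the smallest.

When $n_0\ne n_1$, the plug-in intercept of LDA is biased [14]. We correct it by giving the ensemble the intercept
$$\hat w_0=\frac\rho2\Big(\frac1{n_1}-\frac1{n_0}\Big)\hat\chi,\qquad \hat\chi=\theta+\hat D^{-1}-1 .$$
This vanishes for balanced samples. RLDA will always be allowed its best intercept.

### B. Main Results

#### 1) Deterministic Equivalents

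We let $n\to\infty$ under the following conditions.

- (a) $1<\liminf p/n\le\limsup p/n<\infty$.
- (b) $\liminf d/n>1$ and $\limsup d/p<1$.
- (c) $n_j/n\to c_j\in(0,1)$.
- (d) $\|\mu\|$ is bounded.
- (e) The eigenvalues of $\Sigma$ stay in a compact subset of $(0,\infty)$.

These are the conditions of [1] for $p>n$, except that $d/n$ now stays above $1$. The ensemble may be infinite, or $M$ may tend to infinity with $n$ at any rate. Put $\tau=1/(c_0c_1)\ge4$.

Let $(\ell_i,u_i)$ be the eigenpairs of $\Sigma$, and set
$$\delta_i=\frac{(u_i^T\mu)^2}{\ell_i},\qquad \omega_i=\delta_i+\frac\tau\rho,\qquad x_i(t)=\frac{t\ell_i}{1+t\ell_i},\qquad D(t)=1-\frac1\rho\sum_i x_i(t)^2 .$$
Let $t_0>0$ solve $\sum_i x_i(t_0)=\rho$. Abbreviate $x_i=x_i(t_0)$ and $D=D(t_0)$, and define
$$y_j=\frac1\rho\sum_i x_i^j,\qquad a_j=\sum_i\delta_ix_i^j,\qquad q=\frac{y_2-y_3}{D},\qquad \eta=q^2+\frac{y_2-2y_3+y_4}{D},\qquad \phi=D\theta .$$
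Thus $y_1=1$ and $D=1-y_2$. The deterministic equivalents of the two Fisher ratios are
$$\bar J_{\rm ens}=\frac{D\,(\phi a_1+a_2)^2}{\sum_i\omega_ix_i^2\big[(\phi+x_i-q)^2+\eta\big]},\tag{3}$$
$$\bar J_{\rm R}(t)=D(t)\frac{\big(\sum_i\delta_ix_i(t)\big)^2}{\sum_i\omega_ix_i(t)^2},\qquad \bar J_{\rm R}^*=\sup_{0<t\le t_0}\bar J_{\rm R}(t).\tag{4}$$

**Theorem 1** *(Deterministic equivalents). Under (a)–(e),*
$$J(w_{\rm ens})\simeq\bar J_{\rm ens},\qquad \varepsilon(w_{\rm ens},\hat w_0)\simeq\Phi\Big(-\tfrac12\sqrt{\bar J_{\rm ens}}\Big),\qquad \sup_{\lambda>0}J(w_\lambda)\simeq\bar J^*_{\rm R}.$$

**Proof:** See Appendix A-B.

For a fixed penalty, equivalents for RLDA are well known [13], [14]. The supremum covers penalties chosen with knowledge of both the training set and the true distribution.

#### 2) The Largest Advantage over RLDA

For $s\ge0$, let $\Psi_\tau(s)$ be the unique solution $\Psi\ge s$ of
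$$27\,\Psi^2(\Psi-s)=4\tau s^2.\tag{5}$$
It is continuous and nondecreasing in $s$ and $\tau$. For $s>0$ it exceeds $s$, and it tends to infinity with $\tau$.

**Theorem 2** *(Construction). Fix $c_0,c_1$, and numbers $s>0$ and $S<\Psi_\tau(s)$. There are constants $\gamma>\zeta>1$, $\ell>1$ and $\Delta>0$ such that, for*
$$p/n\to\gamma,\qquad d/n\to\zeta,\qquad \Sigma=\operatorname{diag}(\ell,1,\dots,1),\qquad \mu=(\Delta\sqrt\ell,0,\dots,0)^T,$$
*we have $\lim\bar J_{\rm R}^*=s$ and $\lim\bar J_{\rm ens}>S$.*

**Proof:** See Appendix B-A.

In the construction $\gamma$ is large, $\ell$ is of order $\sqrt\gamma$, and $d$ is of order $\sqrt{np}$. The range of $\hat\Sigma$ then holds a fraction of about $\ell/\gamma$ of the energy of $\mu$, but only a fraction $1/\gamma$ of the noise in $\hat\mu$. The ensemble can favor this subspace, and RLDA cannot.

**Corollary 1.** *For every $\epsilon\in(0,1/4)$ there is a model satisfying (a)–(e) in which, with probability tending to one,*
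$$\varepsilon(w_{\rm ens},\hat w_0)<\epsilon\qquad\text{and}\qquad\inf_{\lambda>0,\ w_0\in\mathbb R}\varepsilon(w_\lambda,w_0)>\tfrac12-\epsilon .$$

**Proof:** Choose $s>0$ and $S$ with $\Phi(-\sqrt s/2)>1/2-\epsilon$ and $\Phi(-\sqrt S/2)<\epsilon$. Take $c_1$ so small that $\Psi_\tau(s)>S$, and apply Theorems 1 and 2 together with (1). ∎

The next result shows that, for large gains, no other covariance, mean or projection dimension improves on the construction.

**Theorem 3** *(Converse). For every $p>\rho$, every positive definite $\Sigma$, every $\mu$ and every $\phi\ge0$,*
$$\bar J_{\rm ens}\le\max\big\{3\bar J_{\rm R}^*,\ \Psi_\tau(\bar J_{\rm R}^*)\big\}.$$

**Proof:** See Appendix C.

**Corollary 2.** *Let $S>3s>0$. A model satisfying (a)–(e) with $\limsup\bar J^*_{\rm R}\le s$ and $\liminf\bar J_{\rm ens}\ge S$ exists if*
$$c_0c_1<\frac{4s^2}{27S^2(S-s)},$$
*and does not exist if the reverse strict inequality holds.*

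This follows directly from Theorems 2 and 3. It shows that the class imbalance used in Corollary 1 is necessary, and gives the exact amount required.

The gain is also unbounded in relative terms at fixed class proportions, including balanced ones. By (5), $\Psi_\tau(s)\sim(4\tau s^2/27)^{1/3}$ as $s\to0$. So if tuned RLDA beats random guessing by a small amount $\epsilon$, the largest possible margin of the ensemble over guessing is
$$(1+o(1))\Big(\frac{\tau}{54\pi}\Big)^{1/6}\epsilon^{2/3}.$$

The first term in the maximum of Theorem 3 cannot be deleted. Equation (5) gives $\Psi_\tau(s)\le s+4\tau/27$, whereas the following example gains a constant factor at arbitrarily large $s$.

**Theorem 4** *(Balanced classes and strong signal). Let $n_0=n_1$, $p/n\to2$, $d/n\to5/4$, and*
$$\Sigma=\operatorname{diag}(\epsilon,\epsilon^{-1},1,\dots,1),\qquad \mu=\epsilon^{-1}(3,1,0,\dots,0)^T .$$
*Letting $n\to\infty$ and then $\epsilon\to0$,*
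$$\epsilon^3\bar J_{\rm ens}\to\frac{36}{7},\qquad \limsup\epsilon^3\bar J_{\rm R}^*\le\frac{81}{16}<\frac{36}{7}.$$
*Consequently, the ratio of the ensemble's limiting error to that of tuned RLDA tends to zero.*

**Proof:** See Appendix B-B.

## IV. Tuning the Projection Dimension

Realizing these gains does not require knowledge of $\mu$ or $\Sigma$.

**Theorem 5** *(G-estimator). Under (a)–(e),*
$$\hat J(\theta):=\frac{(\hat\mu^TK\hat\mu-\tau\hat\chi)^2}{\hat\mu^T\hat\Sigma^+\big[(\theta+\hat D^{-1})I-\hat\Sigma^+/\hat t\,\big]^2\hat\mu}\ \simeq\ \bar J_{\rm ens},$$
*uniformly for $\theta$ in compact subsets of $(0,\infty)$.*

**Proof:** See Appendix A-C.

The estimator is a ratio of two quadratics in $\theta$. After one eigendecomposition of $\hat\Sigma$, it can be maximized in closed form over any interval of admissible values.

To indicate the gain at a ratio $p/n$ typical of microarrays, take the model of Theorem 2 with balanced classes, $\gamma=100$, $\ell=10$ and $\Delta=2$. Formulas (12) and (13) below give $\bar J_{\rm R}^*\to2$, and $\bar J_{\rm ens}\approx2.27$ at $d/n=5.95$. The limiting errors are about $0.240$ for tuned RLDA and $0.226$ for the ensemble. These numbers are evaluations of the formulas, not simulations.

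## V. Conclusion

The equivalence between the RP-LDA ensemble and RLDA ends at the rank of the sample covariance. Beyond it, the ensemble can succeed on problems where every RLDA classifier is close to guessing. Whenever the gain in Fisher ratio exceeds a factor of three, its exact limit is the cubic (5).

For smaller gains we have not found the exact frontier. It lies between $\Psi_\tau(s)$ and $3s$, and Theorem 4 shows that it is not always the former. The transition $d/n\to1$ is also outside our analysis.

## Appendix A: Derivation of the Deterministic Equivalents

### A. Preliminaries

We may write $\hat\Sigma=\rho^{-1}ZZ^T$, where the $\rho$ columns $z_j$ of $Z$ are independent $\mathcal N(0,\Sigma)$ vectors. The errors $e_j=\hat\mu_j-\mu_j\sim\mathcal N(0,\Sigma/n_j)$ are independent of each other and of $Z$.

The singular values of a $p\times\rho$ standard Gaussian matrix lie within $\sqrt\rho+h$ of $\sqrt p$ with probability at least $1-2e^{-h^2/2}$ [15]. By (a) and (e), there is therefore an event $\mathcal E$, of probability tending to one, on which the nonzero eigenvalues of $\hat\Sigma$ lie in a fixed compact subset of $(0,\infty)$.

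Put $\Theta=\mu\mu^T+(\tau/\rho)\Sigma$. If $B$ is a function of $\hat\Sigma$ whose norm is bounded in probability, Chebyshev's inequality conditional on $\hat\Sigma$ gives
$$\hat\mu^TB\mu\simeq\mu^TB\mu,\qquad \hat\mu^TB\hat\mu\simeq\operatorname{tr}\Theta B,\qquad \hat\mu^TB(e_0+e_1)\simeq\Big(\frac1{n_1}-\frac1{n_0}\Big)\operatorname{tr}\Sigma B.\tag{6}$$

For $\lambda\ge0$, let $t_\lambda>0$ solve $\lambda t+\rho^{-1}\sum_i x_i(t)=1$. The map $\lambda\mapsto t_\lambda$ is a decreasing bijection from $[0,\infty)$ onto $(0,t_0]$, with
$$\partial_\lambda t_\lambda=-t_\lambda^2/D(t_\lambda).\tag{7}$$
By (a) and (e), $t_0$ is bounded above and away from zero, and the $x_i$ stay in a compact subset of $(0,1)$. In particular $D(t_\lambda)\ge D\ge1-\max_ix_i$ is bounded away from zero. So is the denominator of (3), which is at least $\tau y_2q^2$.

Set $Q_\lambda=(\hat\Sigma+\lambda I)^{-1}$, $N_\lambda=\lambda Q_\lambda$ and $\bar N_\lambda=(I+t_\lambda\Sigma)^{-1}$. We use the following published result.

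**Lemma 2** ([16, Theorem 1]; for real arguments, [5, Theorem 3.1]). *For fixed $\lambda>0$ and deterministic matrices $B$ of bounded trace norm, $\operatorname{tr}B(N_\lambda-\bar N_\lambda)\to0$ almost surely.*

Two-resolvent equivalents such as the next one are also standard [17]. We prove the form we need by the leave-one-out argument used in [1].

**Lemma 3.** *Fix distinct $\lambda,\lambda'>0$, and put $t=t_\lambda$, $t'=t_{\lambda'}$ and $D(t,t')=1-\rho^{-1}\sum_ix_i(t)x_i(t')$. Then*
$$\operatorname{tr}\Theta N_\lambda\Sigma N_{\lambda'}\ \simeq\ \frac{\operatorname{tr}\Theta Q_\lambda\hat\Sigma Q_{\lambda'}}{tt'}\ \simeq\ \frac{\sum_i\omega_ix_i(t)x_i(t')}{tt'D(t,t')}.\tag{8}$$

**Proof:** The second relation follows from Lemma 2 and the identities
$$Q_\lambda\hat\Sigma Q_{\lambda'}=\frac{N_\lambda-N_{\lambda'}}{\lambda-\lambda'},\qquad \lambda-\lambda'=\frac{t'-t}{tt'}D(t,t').$$

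For the first, let $Q^-_\lambda$ be the resolvent with the term $z_1z_1^T/\rho$ removed. For a unit vector $u$, exchangeability and the Sherman–Morrison formula give
$$\mathbb E\,u^TQ_\lambda\hat\Sigma Q_{\lambda'}u=\mathbb E\,\frac{u^TQ^-_\lambda z_1z_1^TQ^-_{\lambda'}u}{(1+z_1^TQ_\lambda^-z_1/\rho)(1+z_1^TQ^-_{\lambda'}z_1/\rho)}.$$
The numerator has bounded second moment, and both factors in the denominator are at least $1$. By Chebyshev's inequality, the rank-one perturbation bound and Lemma 2,
$$1+z_1^TQ^-_\lambda z_1/\rho\ \simeq\ 1+\rho^{-1}\operatorname{tr}\Sigma Q_\lambda\ \simeq\ 1/(\lambda t).$$
Also $\|(Q_\lambda-Q^-_\lambda)u\|\le\|Q_\lambda^-z_1\|\,|z_1^TQ_\lambda^-u|/\rho$, which has second moment $O(1/\rho)$. Hence, uniformly in $u$,
$$\mathbb E\,u^TQ_\lambda\hat\Sigma Q_{\lambda'}u=tt'\,\mathbb E\,u^TN_\lambda\Sigma N_{\lambda'}u+o(1).$$
Summing over the spectral decomposition of $\Theta$, which has bounded trace, shows that the first two terms of (8) have the same mean up to $o(1)$.

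Finally, $\|Q_\lambda Z\|\le\sqrt{\rho/\lambda}$, so both terms are $O(\rho^{-1/2})$-Lipschitz functions of $Z$ in the Frobenius norm. By the Gaussian Poincaré inequality their variances are $O(1/\rho)$. ∎

### B. Proof of Theorem 1

*1) RLDA.* We have $J(w_\lambda)=J(N_\lambda\hat\mu)$. By (6) and Lemma 2,
$$\hat\mu^TN_\lambda\mu\simeq\sum_i\delta_ix_i(t_\lambda)/t_\lambda .$$
By (6) and Lemma 3, $\hat\mu^TN_\lambda\Sigma N_{\lambda'}\hat\mu$ is equivalent to the last term of (8).

On $\mathcal E$, both $\|\partial_\lambda N_\lambda\|$ and $|\partial_\lambda t_\lambda|$ are $O((1+\lambda)^{-2})$. The deterministic sides are Lipschitz in $(t,t')$, and $\|\hat\mu\|$ is bounded in probability. A finite net in the variable $1/(1+\lambda)$ therefore makes both equivalences uniform over all $\lambda,\lambda'>0$, including $\lambda=\lambda'$.

On the diagonal, the last term of (8) is at least $(\tau/\rho)\operatorname{tr}[\Sigma^2(I+t_0\Sigma)^{-2}]$, which is bounded away from zero. Hence $\sup_\lambda|J(w_\lambda)-\bar J_{\rm R}(t_\lambda)|\simeq0$.

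*2) Differentiation at $\lambda=0$.* Suppose random functions on $[0,1]$ or $[0,1]^2$ have derivatives of order at most three uniformly bounded on $\mathcal E$, and tend to zero in probability on a dense set. They then tend to zero uniformly, in probability. Their derivatives of order at most two at the origin also tend to zero, because these differ by $O(h)$ from difference quotients of step $h$.

This applies to the differences in Lemmas 2 and 3. Indeed, $N_\lambda=P_0+\lambda U(\Lambda+\lambda I)^{-1}U^T$ and $Q_\lambda\hat\Sigma Q_{\lambda'}$ extend to zero with bounded derivatives on $\mathcal E$. The deterministic sides do so by (7).

Lemma 2 gives $\rho^{-1}\operatorname{tr}(\Lambda+\lambda I)^{-1}=(\operatorname{tr}N_\lambda-p+\rho)/(\rho\lambda)\simeq t_\lambda$. Taking the value and the derivative at zero yields
$$\hat t\simeq t_0,\qquad \hat D\simeq D.\tag{9}$$

Define $\mathcal LF=\theta t_0F(0)+F'(0)$ for functions $F$ of $\lambda$. Then $\mathcal LN=\theta t_0P_0+\hat\Sigma^+$, so $\|K-\mathcal LN\|\simeq0$. By (7), for smooth $f$,
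$$\mathcal L\big[f(t_\lambda)/t_\lambda\big]=D^{-1}\big[(1+\phi)f(t_0)-t_0f'(t_0)\big].$$
For $f=x_i(\cdot)$ we have $tf'=f(1-f)$, and the right side is $x_i(\phi+x_i)/D$. Applying $\mathcal L$ to Lemma 2 thus gives
$$\mu^TK\mu\simeq\frac{\phi a_1+a_2}{D},\qquad \frac1\rho\operatorname{tr}\Sigma K\simeq\frac{\phi+y_2}{D}\simeq\hat\chi.\tag{10}$$

At $t=t'=t_0$,
$$t\partial_t\frac1{D(t,t')}=\frac qD,\qquad tt'\partial_t\partial_{t'}\frac1{D(t,t')}=\frac{q^2+\eta}{D}.$$
Applying $\mathcal L$ in both variables of (8) and using the product rule, we get
$$\operatorname{tr}\Theta K\Sigma K\simeq\frac1{D^3}\sum_i\omega_ix_i^2\big[(\phi+x_i)^2-2q(\phi+x_i)+q^2+\eta\big].\tag{11}$$
Equations (6), (10) and (11) prove $J(K\hat\mu)\simeq\bar J_{\rm ens}$.

*3) The error.* For $w=K\hat\mu$, the class means of the discriminant are
$$\pm\tfrac12w^T\mu-\tfrac12w^T(e_0+e_1)+\hat w_0 .$$
By (6) and (10), the last two terms cancel asymptotically, and $w^T\mu$ has a nonnegative equivalent. The error formula now follows from (1).

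*4) Finite ensembles.* By (2), the matrix of one member has norm at most $(1+\|G^+\|^2\|H\|^2)\|\hat\Sigma^+\|$. With $m=d-\rho+1$, we have $\mathbb P(\|G^+\|\ge e\sqrt d\,h/m)\le h^{-m}$ for $h\ge1$ [18, Proposition A.3]. Under (b) this gives $\mathbb E\|G^+\|^4=O(n^{-2})$, while $\mathbb E\|H\|^4=O(n^2)$. On $\mathcal E$, therefore,
$$\mathbb E_R\|w_{\rm ens}-K\hat\mu\|^2=O(\|\hat\mu\|^2/M).$$
So the conclusions hold whenever $M\to\infty$. ∎

### C. Proof of Theorem 5

By (6) and (10), $\hat\mu^TK\hat\mu-\tau\hat\chi\simeq\mu^TK\mu$. On the range of $\hat\Sigma$,
$$\mathcal L[Q_\lambda/t_\lambda]=\hat\Sigma^+\big[(\theta+D^{-1})I-\hat\Sigma^+/t_0\big].$$
Apply $\mathcal L$ in both variables to the first relation in (8), and use (6) and (9). This shows that the denominator of $\hat J$ is equivalent to $\operatorname{tr}\Theta K\Sigma K$. The claim for fixed $\theta$ follows from (10) and (11).

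All numerators and denominators are polynomials in $\theta$ of degree at most two. Convergence at three values of $\theta$ therefore gives uniformity on compact sets. ∎

## Appendix B: The Constructions

Suppose $p/n\to\gamma$ and all but a fixed number of eigenvalues of $\Sigma$ equal $1$. Then $t_0\to1/(\gamma-1)$ and $y_j\to\gamma^{1-j}$. Hence $D\to1-1/\gamma$, and both $q$ and $\eta$ tend to $1/\gamma$.

### A. Proof of Theorem 2

For $\ell>1$ we have $x_1(t)/x_2(t)\le\ell$ and $D(t)\le1$, with equality in both as $t\to0$. The supremum in (4) is therefore approached as $t\to0$, and
$$\lim\bar J_{\rm R}^*=\frac{\Delta^4\ell^2}{\Delta^2\ell^2+\tau\gamma}.\tag{12}$$
With $x=\ell/(\ell+\gamma-1)$ and $\phi=(1-1/\gamma)/(\zeta-1)$, formula (3) gives
$$\lim\bar J_{\rm ens}=\frac{(1-1/\gamma)\,\Delta^4x^2(\phi+x)^2}{\Delta^2x^2\big[(\phi+x-1/\gamma)^2+1/\gamma\big]+(\tau/\gamma)(\phi^2+1/\gamma)}.\tag{13}$$

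Write $\Psi=\Psi_\tau(s)$, and define positive numbers $\Delta,\xi,z,f$ by
$$\Delta^2=\tfrac32\Psi,\qquad \xi=\frac s{\Delta^2}<1,\qquad \Delta^2z^2=\frac{\tau\xi}{1-\xi},\qquad \tau fz=\Delta^2z^2+\tau .$$
Take $\ell=z\sqrt\gamma$, and choose $\zeta$ so that $\phi=f/\sqrt\gamma$. For large $\gamma$ we have $\ell>1$ and $1<\zeta<\gamma$. The limit (12) equals $\Delta^2\xi=s$.

As $\gamma\to\infty$ we have $x\sqrt\gamma\to z$, so the reciprocal of (13) tends to
$$\frac1{\Delta^2}+\frac{\Delta^2z^2+\tau+\tau f^2}{\Delta^4z^2(f+z)^2}=\frac1{\Delta^2}\Big[1+\frac{1-\xi}{\xi(1+z/f)}\Big].$$
By (5), $z/f=\tau s/\Delta^4=3(\Psi-s)/s$, and so $\xi(1+z/f)=2(1-\xi)$. The displayed quantity is thus $3/(2\Delta^2)=1/\Psi$. Any sufficiently large fixed $\gamma$ makes (13) exceed $S$. ∎

### B. Proof of Theorem 4

As $n\to\infty$ we have $t_0\to1$, $\phi\to2$ and $D,q,\eta\to1/2$. The nonzero $\delta_i$ are $\delta_1=9\epsilon^{-3}$ and $\delta_2=\epsilon^{-1}$, with $x_1\to\epsilon/(1+\epsilon)$ and $x_2\to1/(1+\epsilon)$. Letting $\epsilon\to0$ in (3) gives
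$$\epsilon^3\bar J_{\rm ens}\to\frac{\frac12\cdot18^2}{9\big(\frac94+\frac12\big)+\big(\frac{25}4+\frac12\big)}=\frac{36}7 .$$

For RLDA, drop the term containing $\tau$ from the denominator of (4). In the limit $n\to\infty$, for $0<t\le1$,
$$\epsilon^3\bar J_{\rm R}(t)\le\frac{1+2t-t^2}{(1+t)^2}\cdot\frac{\big(9+\epsilon/(\epsilon+t)\big)^2}{9(1+\epsilon)^{-2}+(\epsilon+t)^{-2}}.$$
For $t\le\sqrt\epsilon$ this is $O(\epsilon)$. For $t\ge\sqrt\epsilon$ it equals, uniformly in $t$,
$$(81+o(1))\,\frac{t^2(1+2t-t^2)}{(1+t)^2(9t^2+1)} .$$
The last fraction is at most $1/16$, because
$$(1+t)^2(9t^2+1)-16t^2(1+2t-t^2)=\Big(5t^2-\frac{7t+4}5\Big)^2+\frac{(t-3)^2}{25}.$$
Thus $\bar J_{\rm ens}-\bar J^*_{\rm R}\to\infty$. The claim about errors follows from Theorem 1 and the bound $\Phi(-a)/\Phi(-b)\le e^{-(a^2-b^2)/2}$ for $a\ge b\ge0$. ∎

## Appendix C: Proof of Theorem 3

Write $S=\bar J_{\rm ens}$ and $s=\bar J_{\rm R}^*$, and assume $S>3s$. In particular $\mu\ne0$. We must show that $27S^2(S-s)\le4\tau s^2$.

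We first compare the ensemble with RLDA at zero penalty, which gives the cubic inequality up to a factor. We then exhibit a positive penalty that improves RLDA by at least that factor.

### A. Reduction to a Mean and a Variance

Put
$$A=\sum_i\omega_ix_i^2=a_2+\tau y_2,\qquad s_0=\bar J_{\rm R}(t_0)=\frac{Da_1^2}A,\qquad k=\frac s{s_0}\ge1 .$$
Let $X$ take the value $x_i$ with probability $\omega_ix_i^2/A$, and let $\bar x$ and $v$ be its mean and variance. Define
$$\alpha=\frac{a_2}{a_1}\in(0,1),\qquad b=\alpha-\bar x,\qquad \beta=b+q,\qquad g=\frac{\beta^2}{v+\eta}.$$
With $u=\phi+\bar x-q$, formula (3) and the Cauchy–Schwarz inequality give
$$\frac S{s_0}=\frac{(u+\beta)^2}{u^2+v+\eta}\le1+g.\tag{14}$$

Since $u+\beta=\phi+\alpha>0$, the case $\beta\le0$ would give $S\le s_0$. So $\beta>0$. Moreover,
$$g>3k-1\ge2.\tag{15}$$
As $\eta\ge q^2$, this forces $\beta>q$. Hence $0<b<\beta$.

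### B. The Cubic Inequality at Zero Penalty

Let $\nu=y_3/y_2$ and $r=(1-\nu)/D$. Since $y_1=1$, Cauchy–Schwarz gives $\nu\ge y_2$, so $0<r\le1$. Directly from the definitions, $q=ry_2$ and $\nu=1-r+q$. Jensen's inequality gives $y_2-2y_3+y_4\ge y_2(1-\nu)^2$, whence
$$\eta\ge r^2y_2^2+r^2y_2D=r^2y_2=rq.\tag{16}$$

The law of $X$ is a mixture of two laws, whose masses are proportional to $\delta_ix_i^2$ and to $x_i^2$. Their mixture weights are in the ratio $\kappa=a_2/(\tau y_2)$. Their means are $a_3/a_2$ and $\nu$, and $a_3/a_2\ge\alpha$ by Cauchy–Schwarz.

Put $b'=a_3/a_2-\bar x\ge b$. Then $\bar x-\nu=\kappa b'$, and the variance between the two components is $\kappa b'^2$. Therefore
$$\bar x-\nu\ge\kappa b,\qquad v\ge v':=\kappa b^2 .$$
It follows that
$$\beta+\kappa b\le\alpha-\nu+q=\alpha-(1-r)\le r\alpha .\tag{17}$$
In particular,
$$\beta\le r,\qquad 1-\bar x\le1-\nu\le r.\tag{18}$$

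Now $A=\tau y_2(1+\kappa)$ and $a_1=\kappa\tau y_2/\alpha$. Using $D\le1$, (16), (17) and $b<\beta$,
$$\frac\tau{s_0}=\frac{\alpha^2(1+\kappa)}{Dy_2\kappa^2}\ \ge\ \frac{(\beta+\kappa b)^2(1+\kappa)}{\eta\kappa^2}=\frac{(\beta b+v')^2(b^2+v')}{\eta v'^2}\ \ge\ \Big(\frac b\beta\Big)^4\frac{(\beta^2+v')^3}{\eta v'^2}.$$
By the definition of $g$, we have $\beta^2+v'\ge g\eta+(1+g)v'$. Apply the arithmetic–geometric mean inequality to $g\eta$ and two copies of $(1+g)v'/2$. This yields
$$27\,g(1+g)^2\le\frac{4\tau}{s_0}\Big(\frac\beta b\Big)^4.\tag{19}$$

### C. A Positive Penalty Recovers the Remaining Factor

We prove that $k\ge(\beta/b)^2$. Take $t=t_0r/(1+r)$, for which
$$x_i(t)=\frac{rx_i}{1+r-x_i},\qquad D(t)\ge D .$$
Put $h=1+r-\bar x$ and $Y=X-\bar x$. Then $h\le2r$ by (18), while $h-Y\ge r$ and $h-b\ge r$.

Jensen's inequality with weights $\delta_ix_i/a_1$ gives
$$\sum_i\frac{\delta_ix_i}{1+r-x_i}\ge\frac{a_1}{h-b}.$$
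For the denominator of (4), we take expectations in
$$\frac{h^2}{(h-Y)^2}=1+\frac{2Y}h+\frac{Y^2}{(h-Y)^2}+\frac{2Y^2}{h(h-Y)}.$$
Together with $s\ge\bar J_{\rm R}(t)$, these give
$$\frac1k\le\Big(1-\frac bh\Big)^2\Big(1+\frac v{r^2}+\frac{2v}{rh}\Big).$$

By (16), (15) and (18), $v/r+q\le(v+\eta)/r=\beta^2/(gr)\le\beta$, so $v/r\le b$. As a function of $1/h\in[0,1/b)$, the right side above has logarithmic derivative at most $-2b+2v/r\le0$. We may therefore replace $h$ by $2r$. In the variables $\tilde\beta=\beta/r\in(0,1]$, $\tilde q=q/r$ and $\tilde v=v/r^2$, we obtain
$$\frac1k\le\Big(1-\frac{\tilde\beta}2+\frac{\tilde q}2\Big)^2(1+2\tilde v),\qquad \tilde q+\tilde v\le\frac{\tilde\beta^2}g,\tag{20}$$
where the second inequality comes from (16).

We use (20) twice. First, $1-\tilde\beta/2+\tilde q/2\le(1-\tilde\beta/2)(1+\tilde q)$ and $g\ge2$, so
$$\ln\frac1k\ \le\ 2\ln\Big(1-\frac{\tilde\beta}2\Big)+\tilde\beta^2\ \le\ -\tilde\beta+\frac34\tilde\beta^2-\frac1{12}\tilde\beta^3\ \le\ -\frac{\tilde\beta}3 .$$
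The last step is equivalent to $(1-\tilde\beta)(8-\tilde\beta)\ge0$. Hence $k\ge1+\tilde\beta/3$, and (15) improves to $g\ge2+\tilde\beta$.

Second, this improved bound gives
$$\tilde q\Big(\frac1{\tilde\beta}+\frac12\Big)+\tilde v\ \le\ (\tilde q+\tilde v)\frac{2+\tilde\beta}{2\tilde\beta}\ \le\ \frac{\tilde\beta}2 .$$
Take square roots in (20), using $\sqrt{1+2\tilde v}\le1+\tilde v$ and $\tilde q<\tilde\beta$. Then
$$k^{-1/2}\ \le\ 1-\frac{\tilde\beta}2+\frac{\tilde q}2+\tilde v\ \le\ 1-\frac{\tilde q}{\tilde\beta}=\frac b\beta .\tag{21}$$

### D. Completion of the Proof

By (14), (19) and (21),
$$27S^2(S-s)\ \le\ 27s_0^3\,g(1+g)^2\ \le\ 4\tau s_0^2\Big(\frac\beta b\Big)^4\ \le\ 4\tau s_0^2k^2=4\tau s^2 .$$
Thus $S\le\Psi_\tau(s)$. ∎
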